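# Linear formulations of the time-dependent travelling salesman and asymmetric deliveryman problems need $2^{n-o(n)}$ inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Time-Dependent Travelling Salesman Problem (TDTSP) considered here, the cost of an arc depends on its position in the tour. Dynamic programming gives an exact linear formulation with $O(n^22^n)$ inequalities for $n$ customers. We prove that the base 2 is optimal: the TDTSP polytope has extension complexity $2^{n-o(n)}$. The same holds for its projection that models the asymmetric Travelling Deliveryman Problem. For the TDTSP, no cost-independent relaxation of size $(2-\varepsilon)^n$ has a bounded integrality gap, even for symmetric 0/1 costs, which need not be metric. The results are unconditional and allow arbitrary auxiliary variables.

*Keywords:* Combinatorial optimization; Time-Dependent TSP; Minimum latency; Extended formulations

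## 1. Introduction and literature review

The *Time-Dependent Travelling Salesman Problem* (TDTSP) is defined on a complete digraph with a depot $0$ and customers $1,\dots,n$. Using arc $(i,j)$ in position $k$ costs $c_{ijk}$, and a tour of minimum total cost is sought. The case $c_{ijk}=(n-k+1)c_{ij}$ is the *Travelling Deliveryman Problem* (TDP), or minimum latency problem. With asymmetric $c_{ij}$, it includes minimizing total completion time on one machine with sequence-dependent setups.

Much of the work on these problems strengthens the linear relaxation of Picard and Queyranne (1978). Miranda-Bront et al. (2014) derive facets by lifting time-dependent cycle inequalities, and Abeledo et al. (2013) give further families. Godinho et al. (2014) add variables and obtain a polynomial-size relaxation with very small gaps on their test instances. Roberti and Mingozzi (2014) and Soulignac (2026) use states that remember some of the customers already visited. Remembering all of them gives the recursion of Bellman (1962) and Held and Karp (1962), and an exact formulation of size $O(n^22^n)$. We ask whether any choice of inequalities and variables is exact at a smaller exponential rate.

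Yannakakis (1991) expressed such questions in terms of nonnegative rank. Fiorini et al. (2015) proved a superpolynomial lower bound for the TSP polytope, and Rothvoss (2017) improved it to $2^{\Omega(n)}$. The TDTSP inherits this bound. Pelleriti and Pokutta (2026) obtain $2^{\Omega(n)}$ also for close approximations of the metric TSP. These results do not determine the base. Kaibel and Weltge (2015) give the explicit bound $1.5^n$ for the correlation polytope. The base 2 is known to be optimal in restricted models: for min-plus circuits solving the TSP (Jerrum and Snir, 1982), and for uncapacitated flow formulations of the assignment polytope, hence of the TDTSP (Fiorini and Pashkovich, 2015).

We prove that the base 2 is optimal among all linear formulations of the TDTSP and of the asymmetric TDP. For the TDTSP with general nonnegative costs, the same size is needed for any constant integrality gap. As usual, the constraints may depend on $n$ but not on the costs.

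The proof uses the hyperplane separation method, as in Rothvoss (2017). Parity contradictions were used for formulation lower bounds by Göös et al. (2018), and planted instances by Brown-Cohen and Raghavendra (2020). Our conditioning follows Bar-Yossef et al. (2004), and the splitting of a function into pieces of bounded density follows Göös et al. (2016) and Kothari et al. (2022). The main new steps are a count of large Fourier coefficients modulo a power of two and a prediction bound for sparse planted instances. Together they lose only an arbitrarily small fraction of the exponent.

Section 2 gives the models and the main theorems. Section 3 identifies a face and a family of valid inequalities. Section 4 contains three auxiliary lemmas, Section 5 studies random members of the family, and Section 6 proves the lower bound. Section 7 concludes.

## 2. Models

### 2.1. The polytopes

For a tour $(v_0,\dots,v_{n+1})$ with $v_0=v_{n+1}=0$, set $y_{ijk}=1$ if $(v_k,v_{k+1})=(i,j)$, and $y_{ijk}=0$ otherwise. The Picard–Queyranne polytope $P^n_{PQ}$ is the convex hull of these vectors. The polytope $P^n_{VW}$ of Vander Wiel and Sahinidis (1995) adds variables that are linear functions of $y$, so the two are affinely isomorphic.

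The TDP objective is $\sum c_{ij}f_{ij}$, where
$$f_{ij}=\sum_{k=0}^n(n-k+1)\,y_{ijk}.$$
Let $P^n_{TDP}$ be the image of $P^n_{PQ}$ under $y\mapsto f$. It has one coordinate for each directed arc.

### 2.2. Size of formulations

The *extension complexity* $\operatorname{xc}(R)$ of a polyhedron $R$ is the least number of inequalities in a linear system whose solution set projects onto $R$. It does not increase on passing to a face or to a linear image.

**Theorem 1.** *For every $\varepsilon>0$ and all sufficiently large $n$,*
$$2^{(1-\varepsilon)n}\le \operatorname{xc}(P^n_{TDP})\le \operatorname{xc}(P^n_{PQ})=\operatorname{xc}(P^n_{VW})\le n^22^n .$$

**Theorem 2.** *Let $\varepsilon,\beta\in(0,1)$ and let $n$ be sufficiently large. Suppose that $R\supseteq P^n_{PQ}$ is a polyhedron with $\operatorname{xc}(R)\le2^{(1-\varepsilon)n}$. Then there are costs $c_{ijk}=c_{jik}\in\{0,1\}$ for which every tour costs at least $1$ and some point of $R$ costs less than $\beta$.*

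The upper bound in Theorem 1 is classical. Tours correspond to source–sink paths in the acyclic network whose states record the visited set and the last customer. This network has at most $n^22^n$ arcs, and its unit flow polytope projects onto $P^n_{PQ}$.

The nonnegative rank $\operatorname{rk}_+$ of a matrix is the least number of nonnegative rank-one matrices with that sum. We use the following consequence of Farkas' lemma (Yannakakis, 1991): *if some affine functions are nonnegative on $R$, the matrix of their values at any points of $R$ has nonnegative rank at most $\operatorname{xc}(R)+1$.*

## 3. Polyhedral study

### 3.1. Layered tours

Fix an integer $\Delta\ge2$. For large $n$, put $N=\lfloor n/(\Delta+2)\rfloor$ and $m=N\Delta$. Divide the customers into:

- *layers* $V_1,\dots,V_\Delta$ of size $N$, whose union $U$ is the set of $m$ *cities*;
- *hubs* $h_1,\dots,h_N$, to which we add $h_0=0$;
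- a *tail* of at least $N$ remaining customers, in a fixed order.

A *block* is an element of $\mathcal B=V_1\times\dots\times V_\Delta$, also regarded as a set. The indices $j\in[N]=\{1,\dots,N\}$ are called *slots*. A *schedule* $\pi=(B_1,\dots,B_N)$ assigns disjoint blocks to the slots. Its *layered tour* is
$$h_0,\ B_1,\ h_1,\ B_2,\ \dots,\ B_N,\ h_N,\ \text{tail},\ 0 .$$
For $A\subseteq[N]$, write $\pi_A=(B_j)_{j\in A}$ and $B_A=\bigcup_{j\in A}B_j$.

**Proposition 1.** *The convex hull of the layered tours is a face of $P^n_{TDP}$.*

**Proof.** Set $f_e=0$ for each arc $e$ that lies on no layered tour. The tours on this face are layered except that $h_1,\dots,h_{N-1}$ may be permuted among their positions. The flow entering a hub strictly decreases with its position. By the rearrangement inequality, $\sum_{j=1}^{N-1}(N-j)\sum_i f_{ih_j}$ is maximized exactly when the hubs appear in order. □

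### 3.2. List inequalities

Let $q\ge2$ be a power of two. An *instance* $\omega=(a,L)$ consists of *labels* $a\in\mathbb Z_q^U$ and *lists* $L_1,\dots,L_N\subseteq\mathcal B$. We write $a(S)$ for the sum of the labels in $S$.

A pair $(j,B)$ is *listed* if $B\in L_j$, and its *route* is the path $h_{j-1},B,h_j$. A pair, listed or not, is a *defect* if each arc of its route lies on the route of some other listed pair. An instance is *clean* if it has no defect. It is *admissible* if, in addition, $a(U)=q/2$.

A schedule *violates* slot $j$ if $B_j\notin L_j$ or $a(B_j)\ne0$. Let $\operatorname{viol}(\omega,\pi)$ count the violated slots. For admissible $\omega$ this is at least $1$, since the block sums add up to $q/2$.

A *cost matrix* is a matrix $C$, indexed by admissible instances and schedules, such that
$$\operatorname{viol}(\omega,\pi)\le C(\omega,\pi)\le(\Delta+2)^2\operatorname{viol}(\omega,\pi),\tag{1}$$
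with equality on the left whenever $B_j\in L_j$ for all $j$.

**Proposition 2.** *One can assign costs to the admissible instances so that the costs of the layered tours form a cost matrix. This can be done with*

(a) *TDP costs;*

(b) *symmetric 0/1 TDTSP costs under which every tour costs at least $1$.*

**Proof.** By cleanliness, each listed route has an arc on no other listed route. Mark one such arc for each listed pair with $a(B)\ne0$. Cleanliness also shows that each unlisted route has an arc on no listed route.

(a) Before $h_N$, the multipliers $n-k+1$ lie between $N$ and $(\Delta+3)N$. Give each marked arc the reciprocal of its multiplier in its own slot. Give cost $1/N$ to each route arc lying on no listed route, and cost $0$ to all other arcs. A listed route then contributes $1$ if its label sum is nonzero, and $0$ otherwise. An unlisted route contributes between $1$ and $(\Delta+1)(\Delta+3)$.

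(b) Give cost $0$ to the unmarked arcs of listed routes and to the arcs after $h_N$, each in its own position. Give the reverse arcs cost $0$ in the same positions. All other costs are $1$. Property (1) follows as in (a). By induction on the position, a tour of cost $0$ would be layered, which contradicts (1). □

### 3.3. Nonnegative rank of cost matrices

**Theorem 3.** *For all $\varepsilon,\beta\in(0,1)$ there are $q$ and $\Delta\ge1/\varepsilon$ such that, for sufficiently large $N$, every cost matrix satisfies*
$$\operatorname{rk}_+(C-\beta)\ge2^{(1-2\varepsilon)m},$$
*where $\beta$ is subtracted from every entry.*

**Proof of Theorems 1 and 2.** For Theorem 1, the functions "cost minus $1/2$" from Proposition 2(a) are nonnegative on the face in Proposition 1. If Theorem 2 failed, the functions "cost minus $\beta$" from Proposition 2(b) would be nonnegative on $R$. In either case Theorem 3 bounds the extension complexity below by $2^{(1-2\varepsilon)m}-1$. Since $m\ge(1-2\varepsilon)n-\Delta$, both results follow by using Theorem 3 with a sufficiently small $\varepsilon$. □

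The rest of the paper proves Theorem 3. Informally, a rank-one term can exploit the parity contradiction only by separating the slots into groups of which none has a clear majority. We show that such a separation requires almost one bit of information per city.

## 4. Auxiliary lemmas

Logarithms are to base two, and $t$ ranges over positive odd integers. The first lemma explains the role of the majority.

**Lemma 1.** *Let $0<\gamma<1/2$ and $0<\beta<1$. There are an odd $w$ and reals $\alpha_1,\alpha_3,\dots,\alpha_w$ such that*
$$\sum_t\alpha_t(t-\beta)=-1,\qquad \sum_t\alpha_t\binom ti\gamma^i(1-\gamma)^{t-i}>0\quad(0\le i\le w).$$

**Proof.** Put $x_0=1-\gamma$. Up to scaling, we need an odd polynomial $F(x)=\sum\alpha_tx^t$ with $F'(1)<\beta F(1)$ whose Taylor coefficients at $x_0$ are positive up to its degree.

The closed discs of radius $1/2$ about $x_0$ and $-x_0$ are disjoint. For any $\zeta>0$, Runge's theorem gives a polynomial $F_0$ within $\zeta$ of $1$ on the first and of $-1$ on the second. By symmetrization, we may take $F_0$ odd and real. By Cauchy's estimates, the $i$th Taylor coefficient of $F_0-1$ at $x_0$ has modulus at most $\zeta2^i$, and $|F_0'(1)|\le\zeta/(1/2-\gamma)$.

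Fix $1<r<x_0+1/2$ and let
$$F_1(x)=\sum_{t\text{ odd}}(x/r)^t=\frac r2\Big(\frac1{r-x}-\frac1{r+x}\Big).$$
Its $i$th coefficient at $x_0$ exceeds $(2^{i+1}-1)/2\ge2^{i-1}$. Let $F$ be the power series $F_0+2\zeta F_1$ truncated at a large odd degree $w$. Its coefficients at $x_0$ of order at most $\deg F_0$ are positive by convergence. Those of higher order come from $F_1$ alone and are positive too. Finally, $F(1)\ge1-\zeta$ and $F'(1)\le\zeta/(1/2-\gamma)+2\zeta F_1'(1)$, so a small $\zeta$ suffices. □

Next, let $g\ge0$ be a function on a finite product probability space with $s$ coordinates and full support. Write $g_I$ for its conditional expectation given the coordinates in $I$. To *split $g$ with parameter $\lambda\ge1$* is to assign to each point $x$ the set $I(x)$ maximizing $\lambda^{-|I|}g_I(x)$, with ties broken by a fixed rule.

**Lemma 2.** *We have $g(x)\le\lambda^sg_{I(x)}(x)$. Moreover, conditionally on any values of the coordinates in a set $I_0$,*
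$$\Pr\big[g(x)>0,\ |I(x)\setminus I_0|\ge r\big]\le2^s\lambda^{-r}.$$

**Proof.** For the first claim, compare $I(x)$ with the set of all coordinates. If the event occurs with $I(x)=I$, then $g_I(x)\ge\lambda^rg_{I\cap I_0}(x)>0$. The conditional mean of $g_I$ is $g_{I\cap I_0}$. Apply Markov's inequality and sum over $I$. □

For $\psi:\mathbb Z_q^E\to\mathbb R$, put $\hat\psi(b)=\mathbb E_a[\psi(a)e^{2\pi\mathrm i\,b\cdot a/q}]$, with $a$ uniform.

**Lemma 3.** *For all $W,\lambda\ge2$ there is a power of two $q$ with the following property, for every $\delta>0$ and all sufficiently large $\Delta$. Let $|E|\le M=W\Delta$, and let $\psi:\mathbb Z_q^E\to[0,\lambda^M]$ have mean at most $1$. Then the vectors $b$ with at most $W$ distinct entries and $|\hat\psi(b)|>\delta$ have at most $2^{\Delta/W}$ different reductions modulo $2$.*

**Proof.** Take $q=2^{dW^2}$ and $k=2^d$, where $d$ is large in terms of $W$ and $\lambda$. Fix the set of entries of $b$, for which there are at most $q^W$ choices.

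The nonzero differences of these entries have fewer than $W^2$ different 2-adic valuations. Hence some interval $[s,s+d)$ with $s\in\{0,d,\dots,(W^2-1)d\}$ contains none. Modulo $2^{s+d}$, any two entries are then equal or differ by an element of order greater than $k$. Let $\mathcal S$ be the set of our vectors reduced modulo $2^{s+d}$. It suffices to bound $|\mathcal S|$.

A *box of dimension $r$* consists of $r$ coordinates and two values for each, such that all $2^r$ combinations occur in $\mathcal S$. There are at least $|\mathcal S|$ boxes, by the usual induction for Sauer-type lemmas (cf. Haussler and Long, 1995). Indeed, divide $\mathcal S$ according to its last coordinate. A box on the other coordinates that occurs in $i\ge1$ parts gives $1+\binom i2\ge i$ boxes of $\mathcal S$.

Given a box, choose unreduced vectors $b_x$, $x\in\{0,1\}^r$, that realize it. For suitable unit complex numbers $\theta_x$, the function $F(a)=2^{-r}\sum_x\theta_xe^{2\pi\mathrm i\,b_x\cdot a/q}$ satisfies $\mathbb E[\psi F]>\delta$. Hölder's inequality gives $\delta^{2k}\le\lambda^M\,\mathbb E|F|^{2k}$.

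The last moment is at most the probability that $b_{x_1}+\dots+b_{x_k}=b_{x'_1}+\dots+b_{x'_k}$ for independent uniform indices. By the bound on orders, this equation forces the same number of ones on both sides in every coordinate of the box. Therefore
$$\delta^{2k}\le\lambda^M\Big(\tbinom{2k}k4^{-k}\Big)^r\le\lambda^M2^{-dr/2}.$$
For large $\Delta$, it follows that $r\le\xi M$, where $\xi=3(\log\lambda)/d$. The number of boxes is thus at most $(eW^2/\xi)^{\xi M}\le2^{M/(2W^2)}$, by the choice of $d$. Finally, $q^W\le2^{M/(2W^2)}$ for large $\Delta$, and $M/W^2=\Delta/W$. □

## 5. Random instances

### 5.1. Constants and distributions

Fix $\varepsilon,\beta\in(0,1)$. We choose constants in the following order. "Large" and "small" refer to all earlier constants.

1. Take $0<\sigma\le\varepsilon/20$ with $2\sigma\log(e/\sigma)\le\varepsilon/8$. Take $\gamma<1/2$ with binary entropy greater than $1-\sigma$.
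2. Take $w$ and $\alpha$ from Lemma 1. Put $\|\alpha\|=\sum|\alpha_t|$, $\eta=1/(20w\|\alpha\|)$ and $K=\lceil2/(\sigma\eta)\rceil$.
3. Take a large integer $W$. Put $\tau=1/(12W)$ and $\lambda=2^{(K+2)W}$.
4. Take $q$ from Lemma 3 for $W$ and $2\lambda$. Put $\delta=\tau/(4\|\alpha\|q^W)$.
5. Take $\Delta$ large and put $M=W\Delta$.
6. Take $\kappa$ large, then $\delta'>0$ small, then $D$ large.

Asymptotic notation refers to $N\to\infty$ with these constants fixed.

In the *background distribution*, $\pi$ and $a$ are uniform, and each block belongs to each list with probability $p=D/N^\Delta$, all independently. To *plant* slot $j$ is to condition on $B_j\in L_j$. We use three kinds of distributions.

- Under $\nu_t$, for odd $t\le w$, choose a uniform $t$-set $Z$ of slots. Plant every slot, and condition on $a(B_j)=q/2$ for $j\in Z$ and $a(B_j)=0$ otherwise.
- Under $\nu'$, choose a uniform $W$-set $J$ of slots. Plant every slot, and condition on $a(B_j)=0$ for $j\notin J$.
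- Under $\nu''$, proceed as for $\nu'$, but within $J$ plant only a uniformly random subset.

Given $\pi$ and these choices, the *slot data* $\omega_j=(a|_{B_j},L_j)$ are independent. Instances drawn in this way need not be admissible.

**Proposition 3.** *The probability of being clean has a common value $c_0=\Omega(1)$ under all $\nu_t$ and $\nu'$. Under $\nu''$ it is at most $2c_0$ for large $N$.*

**Proof.** Fix $\pi$, plant every slot, and fix a slot $j$. Regard a pair $(j,B)$ as $\Delta+1$ points, namely its slot and its cities, and regard its route as a cycle through them.

If $(j,B)$ is a defect, assign each of its arcs to another listed pair whose route contains it. This partitions the arcs into classes. No class is the whole cycle, so a class with $e$ arcs spans $s\ge e+1$ points. Fix the partition and which classes come from planted pairs. There are $O(1)$ possibilities.

Now choose $B$ uniformly. Distinct planted pairs are disjoint, so their classes must span disjoint sets of points. Each of these sets lies in a planted pair with probability $N^{1-s}$, independently. For any other class, the expected number of unplanted listed pairs containing its points is at most $DN^{1-s}$, and distinct pairs are listed independently. The expected number of defects in slot $j$ is therefore $O(N^\Delta N^{-\Delta-1})=O(1/N)$.

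Having no defect in slot $j$ is a decreasing event in the lists. Decreasing events of independent bits are positively correlated (Harris, 1960), so $c_0\ge(1-O(1/N))^N=\Omega(1)$.

The lists under $\nu''$ arise by resampling the membership of planted pairs in at most $W$ random slots. Any given defect is witnessed by at most $\Delta+1$ listed pairs, so it survives with probability $1-O(1/N)$. Thus the probability of being clean is at most $c_0+O(1/N)$. □

For the rest of this section, fix $t$, put $\ell=W-t$, and let $\mu$ be any distribution of $(Z,\pi,\omega)$ such that, pointwise,
$$\mu\le2^{(1-\varepsilon)m}\,\nu_t .\tag{2}$$
Under both distributions, draw two further sets of slots, independently of $(\pi,\omega)$ given $Z$. The set $P$ is uniform outside $Z$, with size uniform in $\{0,\dots,\lceil\sigma N\rceil-1\}$. The set $Y$ is a uniform $\ell$-set outside $Z\cup P$.

### 5.2. Predicting the slot data

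Let $\mathcal C=(Z,P,Y,\pi,(\omega_j)_{j\notin P\cup Y})$.

**Lemma 4.** *Let $\Psi$ be a real function of $(\mathcal C,\omega_Y)$ with $\mathbb E_{\nu_t}[2^\Psi\mid\mathcal C]\le2^M$. Then $\mathbb E_\mu\Psi\le2M/\sigma$. In particular, if an event determined by $(\mathcal C,\omega_Y)$ has $\nu_t$-probability at most $2^{-KM}$ given any value of $\mathcal C$, then its $\mu$-probability is at most $\eta$.*

**Proof.** By (2), the relative entropy of $\mu$ with respect to $\nu_t$ is at most $m$. Order the slots outside $Z$ at random as $j_1,j_2,\dots$. Let $d_i$ be the expected relative entropy of $\omega_{j_i}$ given the order, $Z$, $\pi$, $\omega_Z$ and the data of all later slots. The chain rule gives $\sum d_i\le m$.

Take the first $s$ slots as $P$ and the next $\ell$ as $Y$. The expected relative entropy of $\omega_Y$ given $\mathcal C$ is then $d_{s+1}+\dots+d_{s+\ell}$. Its average over $s$ is at most $\ell m/(\sigma N)\le M/\sigma$. The variational inequality for relative entropy now gives $\mathbb E_\mu\Psi\le M/\sigma+M$.

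For an event, let $\Psi$ be $KM$ times its indicator. □

The same proof applies when $\mathcal C$ includes auxiliary random choices that are independent of $(\pi,\omega)$ given $(Z,P,Y)$.

### 5.3. Predicting the schedule

A *forecast* assigns to each $Y$ a set $\Phi(Y)\subseteq\mathcal B^Y$. It may depend only on $Z$, $P$, $Y$, $\pi_{Z\cup P}$, the labels outside $B_P$, and the lists outside $P\cup Y$. For $\mathcal T\subseteq\mathcal B^A$, put $\operatorname{dens}\mathcal T=|\mathcal T|/|\mathcal B|^{|A|}$.

- A forecast is *rare* if its density is always at most $\sigma^M2^{-4M/\eta}$.
- A forecast is *thin* if it consists of tuples of disjoint blocks, and always contains at most a fraction $2^{-(1-2\sigma)\ell\Delta}$ of the $(\ell!)^\Delta$ tuples with any given union.

**Lemma 5.** *For large $N$, every rare or thin forecast satisfies $\Pr_\mu[\pi_Y\in\Phi(Y)]\le\eta$.*

**Proof.** We use the forecast to guess the whole schedule, and then compare the chance of success with (2).

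*Groups.* Given $Z$ and $P$, arrange the other slots uniformly at random into a *reservoir* with $\ell^2$ rows and $\ell$ columns, further rows $Y_1,\dots,Y_r$ of length $\ell$, and fewer than $\ell$ leftover slots. The rows $Y_i$ are the *groups*, and all slots outside the groups are *known*. The groups contain $N'=r\ell\ge(1-2\sigma)N$ slots.

In the thin case, a *variant* of $Y_i$ is obtained by replacing at most $\ell^{2/3}$ of its entries with reservoir entries from the same columns. In the rare case, the only variant is $Y_i$. Group $i$ is a *hit* if $\pi_{Y'}\in\Phi(Y')$ for some variant $Y'$. Let $r^*$ be the number of hits.

Let $\mathcal B_i$ consist of the blocks disjoint from those of the known slots and of the earlier groups. For a variant $Y'$, put $A=Y'\cap Y_i$. Let $\Phi_i(Y')$ consist of the tuples in $\mathcal B_i^A$ that the known blocks $\pi_{Y'\setminus A}$ complete to a member of $\Phi(Y')$. Define
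$$s_i=\max\{\sigma,(r-i+1)\ell/N\},\qquad \Lambda=\begin{cases}4M/\eta&\text{in the rare case},\\(1-3\sigma)\ell\Delta&\text{in the thin case}.\end{cases}$$
Then
$$\operatorname{dens}\mathcal B_i\le s_i^\Delta,\qquad \operatorname{dens}\Phi_i(Y')\le s_i^{\Delta|A|}2^{-\Lambda}.\tag{3}$$
In the rare case, the second bound follows from $s_i\ge\sigma$. In the thin case, apply thinness to each possible union and use $\ell!/|A|!\le\ell^{\ell^{2/3}}\le2^{\sigma\ell}$.

*The lists sample these sets fairly.* For $\mathcal T\subseteq\mathcal B^A$ with $A\subseteq Y_i$, put
$$x(\mathcal T)=D^{-|A|}\Big|\mathcal T\cap\prod_{j\in A}L_j\Big|.$$
The *test sets* of group $i$ are the sets $\Phi_i(Y')$ and one copy of $\mathcal B_i$ for each slot of $Y_i$. A test set does not depend on the lists of its own slots.

Put $\zeta=\sigma^M2^{-\Lambda}$ and $k=\lceil8M/(\sigma\eta)\rceil$. Under $\nu_t$, given everything except the lists in $A$,
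$$\mathbb E\,x(\mathcal T)^k\le(\operatorname{dens}\mathcal T)^k+(k+1)^{k\ell}/D\le(\operatorname{dens}\mathcal T+\zeta)^k .$$
To prove the first inequality, expand the power as a sum over $k$ tuples. Each entry is new, or repeats the planted block, or repeats an earlier entry of its slot. Terms with only new entries contribute at most $(\operatorname{dens}\mathcal T)^k$. Any other pattern, with $e<k|A|$ new entries, contributes at most $D^{e-k|A|}\le1/D$. The second inequality holds because $D$ is large.

Let $O_i$ be the maximum of $1$ and the ratios $x(\mathcal T)/(\operatorname{dens}\mathcal T+\zeta)$ over the test sets. There are fewer than $W^{3\ell}\le2^M$ test sets. Hence Lemma 4 applies with a uniform index $i$, with $Y=Y_i$ and with $\Psi=k\log O_i$. It gives $\mathbb E_\mu[\frac1r\sum_i\log O_i]\le\eta/4$. Consequently, with $\mu$-probability at least $1-\eta/4$,
$$\prod_iO_i^\ell\le2^N.\tag{4}$$

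*Guessing the schedule.* Given $\omega$, the arrangement and the known blocks, guess the groups in order. At step $i$, choose uniformly either a variant or the option "none". For a variant $Y'$, choose the blocks of $Y'\cap Y_i$ uniformly among the listed tuples in $\Phi_i(Y')$. Choose each other block of the group uniformly from $\mathcal B_i\cap L_j$. The sets are computed from the guesses so far, and the procedure stops if a choice is impossible.

Let $Q(\pi)$ be the probability of guessing $\pi$, so that $\sum_\pi Q(\pi)\le1$. By (3), if all earlier steps are correct, step $i$ is correct with probability at least $(2W^3O_iDs_i^\Delta)^{-\ell}$. For a hit, this bound improves by a factor $2^\Lambda$. Also,
$$\prod_i(s_iN)^\ell\le\prod_{l=1}^{N'}\big(l+\lfloor2\sigma N\rfloor\big)\le N'!\binom{2N}{\lfloor2\sigma N\rfloor}\le N'!\,2^{\varepsilon N/8}.$$
Whenever (4) holds, we therefore have
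$$Q(\pi)\ge2^{\Lambda r^*-\varepsilon m/8}(4W^3)^{-N}p^{-N'}(N'!)^{-\Delta}.\tag{5}$$

Condition $\nu_t$ on $Z$, $P$, the arrangement, and the blocks and data of the known slots. Each outcome then has probability at most $(N'!)^{-\Delta}(q/p)^{N'}$ times the background probability of its remaining labels and lists. Since $\Delta$ is large, $(4W^3q)^N\le2^{\varepsilon m/8}$.

Summing with the help of (5), the outcomes satisfying (4) and $\Lambda r^*>(1-\varepsilon/2)m$ have $\nu_t$-probability at most $2^{-(1-3\varepsilon/4)m}$. By (2),
$$\Pr_\mu\big[\Lambda r^*>(1-\varepsilon/2)m\big]\le\eta/4+o(1).\tag{6}$$

*Rare forecasts.* Since $m\le2rM$, inequality (6) gives
$$\Pr_\mu[\pi_Y\in\Phi(Y)]=\mathbb E_\mu[r^*/r]\le2M/\Lambda+\eta/4+o(1)\le\eta .$$

*Thin forecasts.* Outside the event in (6),
$$\frac{r^*}r\le\frac{1-\varepsilon/2}{(1-3\sigma)(1-2\sigma)}\le1-\frac\varepsilon4.\tag{7}$$
Call $(Z,P,\pi,\omega)$ *predictable* if the forecast is correct for at least a fraction $\eta/4$ of the sets $Y$. Fix a predictable outcome and consider the random arrangement.

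The reservoir and $Y_i$ form $\ell$ columns of size $\ell^2+1$. Among the selections of one slot per column, let $\xi$ be the fraction on which the forecast is correct. Then $\mathbb E\xi\ge\eta/4$. Two random selections overlap with probability at most $1/\ell$, and disjoint selections are asymptotically independent. Thus $\operatorname{Var}\xi\le1/\ell+o(1)$.

Given the columns as sets, $Y_i$ is a uniform selection. In a product space with $\ell$ coordinates, the points at Hamming distance more than $s$ from a set of measure $\xi$ have measure at most $\xi^{-1}e^{-s^2/\ell}$. This follows by applying the bounded differences inequality (McDiarmid, 1989) to both tails of the distance. Together with Chebyshev's inequality, it shows that group $i$ fails to be a hit with probability at most
$$\frac{64}{\eta^2\ell}+\frac8\eta e^{-\ell^{1/3}}+o(1)\le\frac\varepsilon8 .$$

By Markov's inequality, a predictable outcome violates (7) with probability at least $1/2$. By (6), predictable outcomes have $\mu$-probability at most $\eta/2+o(1)$. The other outcomes contribute at most $\eta/4$ to the probability of a correct forecast. □

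## 6. The lower bound

For a distribution $\nu$, write $\nu(uv)=\mathbb E_\nu[u(\omega)v(\pi)]$.

**Proposition 4.** *For large $N$, all functions $u(\omega)$ and $v(\pi)$ with values in $[0,1]$ satisfy*
$$\sum_t\alpha_t\nu_t(uv)\ge-5\eta\sum_t|\alpha_t|\nu_t(uv)-\tau\nu'(uv)-\frac{\tau\,\nu''(uv)}{(\Delta+2)^2}-\|\alpha\|2^{-(1-\varepsilon)m}.$$

The proof occupies Sections 6.1–6.3.

Generate the sets of Section 5 by first choosing a uniform $W$-set $J$, then $P$ outside $J$, and then a uniform $t$-set $Z\subseteq J$, with $Y=J\setminus Z$. The *context* $(J,P,\pi,(\omega_j)_{j\notin J\cup P})$ has the same distribution under every $\nu_t$, under $\nu'$ and under $\nu''$.

Let $g$ be the average of $u$ over the data of the slots in $P$, which are planted and have label sum zero. It is a function of the labels outside $B_P$ and the lists outside $P$, and it depends on $\pi$ only through $\pi_P$.

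Fix a context and put $E=B_J$. The remaining arguments of $g$ are $a\in\mathbb Z_q^E$ and $L_J$. The symbols $\mathbb E_a$ and $\mathbb E_L$ denote background expectations over them. Define
$$\Gamma_A=\prod_{j\in A}\frac{\mathbf 1[B_j\in L_j]}p,\qquad \Theta_Z=q^W\prod_{j\in J}\mathbf 1\Big[a(B_j)=\frac q2\,\mathbf 1[j\in Z]\Big].$$
Given the context, the means of $u$ under $\nu_t$, $\nu'$ and $\nu''$ are, respectively,
$$\mathbb E_{|Z|=t}\mathbb E_a\mathbb E_L[\Theta_Z\,g\,\Gamma_J],\qquad \mathbb E_a\mathbb E_L[g\Gamma_J],\qquad 2^{-W}\sum_{I\subseteq J}\mathbb E_a\mathbb E_L[g\Gamma_I].\tag{8}$$

### 6.1. Removing the dependence on the lists

Fix $a$. Split the function $L_J\mapsto g$ with parameter $\kappa$, treating each list as one coordinate. For each $I\subseteq J$ and each value of $L_I$, Lemma 2 shows that
$$\tilde g=\frac{g\,\mathbf 1[I(L_J)=I]}{\kappa^Wg_I}$$
is a function of $L_{J\setminus I}$ with values in $[0,1]$. We set $\tilde g=0$ if $g_I=0$. For $A\subseteq J\setminus I$ and $\pi'\in\mathcal B^A$, let $G(\pi')$ be the mean of $\tilde g$ given that each block of $\pi'$ belongs to the list of its slot.

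Given $A$, $\pi'$ and $j\in J\setminus(I\cup A)$, call a block $B$ *exceptional* if adding it to $\pi'$ in slot $j$ changes $G$ by more than $\delta'$. The functions $(\mathbf 1[B\in L_j]-p)/\sqrt{p(1-p)}$ are orthonormal. By Bessel's inequality, the squares of these changes sum to at most $1/p$. Exceptional blocks therefore have density at most $1/(D\delta'^2)<\kappa^{-\Delta}$.

Call a subset $T$ of a block *heavy* for $(A,\pi',j)$ if at least a fraction $\kappa^{|T|-\Delta}$ of the blocks containing $T$ are exceptional. Every exceptional block is heavy, and the empty set is not.

Let $X$ be the union of the inclusion-minimal heavy sets $T\subseteq E$, over all $(A,\pi',j)$ such that $\pi'$ consists of disjoint blocks inside $E\setminus T$. This set does not depend on how $\pi$ divides $E$ into blocks. The *exposed set* is
$$H^*=I\cup\{j\in J:B_j\cap X\ne\emptyset\}.$$

Pass from $\pi_{H^*\setminus I}$ to $\pi_{J\setminus I}$ by adding one block at a time. No added block is exceptional, since it would contain a nonempty minimal heavy set and so meet $X$. Hence $G$ changes by at most $W\delta'$ in total.

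Taking $I=I(L_J)$, define for each $H\subseteq J$
$$\varphi_H(a)=\mathbb E_L\big[g\,\mathbf 1[H^*=H]\,\Gamma_J\big],\qquad \psi_H(a)=\mathbb E_L\big[g\,\mathbf 1[H^*=H]\,\Gamma_H\big].$$
Multiply the bound on $G$ by $\kappa^Wg_I\Gamma_I$, average over $L_I$ and sum over $I$. This gives
$$\sum_H|\varphi_H(a)-\psi_H(a)|\le W\delta'\kappa^W\sum_{I\subseteq J}\mathbb E_L[g\Gamma_I].\tag{9}$$

The condition $H^*=H$ says that $I\subseteq H$, that $X\subseteq B_H$, and that $X$ meets every block of $H\setminus I$. Consequently,
$$\psi_H\text{ depends on }\pi\text{ only through }\pi_P,\ E\text{ and }\pi_H.\tag{10}$$

### 6.2. Fourier expansion in the labels

Split each $\psi_H$ with parameter $\lambda$, treating each label as one coordinate, and denote the chosen set by $S_H(a)$. For each $S\subseteq E$ and each value of $a_S$, consider the *piece*
$$\psi=\psi_H\,\mathbf 1[S_H(a)=S]$$
as a function of $a_{E\setminus S}$. Put $\vartheta=\mathbb E\psi+2^{-M}(\psi_H)_S(a_S)$. Then
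$$\sum_S\mathbb E_{a_S}\vartheta=2\,\mathbb E_a\psi_H.\tag{11}$$
Pieces with $\vartheta=0$ vanish and may be ignored. For the others, $\psi/\vartheta$ has mean at most $1$ and is bounded by $(2\lambda)^M$, so Lemma 3 applies to it.

For $\chi\in\mathbb Z_q^J$, let $b_\chi\in\mathbb Z_q^{E\setminus S}$ equal $\chi_j$ on $B_j\setminus S$. Call $\chi$ *active* if $|\hat\psi(b_\chi)|>\delta\vartheta$. Partition $J$ into *cells*, placing $j$ and $j'$ together when $\chi_j\equiv\chi_{j'}\pmod2$ for every active $\chi$. The piece is *good* if some cell has at least $(1-\gamma)W$ slots.

Expanding $\Theta_Z$ in characters gives
$$\rho(Z):=\mathbb E_{a_{E\setminus S}}[\Theta_Z\psi]=\sum_{\chi}(-1)^{\sum_{j\in Z}\chi_j}\,\theta_\chi\,\hat\psi(b_\chi),$$
where $|\theta_\chi|=1$ and $\theta_\chi$ does not depend on $Z$.

For a good piece, choose $J_0\subseteq J$ of size $\lfloor\gamma W\rfloor$ containing all slots outside the large cell. Two odd sets that agree on $J_0$ differ by an even subset of that cell, so their active terms coincide. Since $\rho\ge0$, on odd sets it lies within $2q^W\delta\vartheta$ of a nonnegative function of $Z\cap J_0$.

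As $W\to\infty$, the probability that a uniform $t$-set meets $J_0$ in $i$ slots tends to $\binom ti\gamma^i(1-\gamma)^{t-i}$. Given $i$, the intersection is uniform. Since $W$ is large, Lemma 1 therefore yields
$$\sum_t\alpha_t\,\mathbb E_{|Z|=t}\,\rho(Z)\ge-2\|\alpha\|q^W\delta\vartheta=-\tau\vartheta/2 .$$

Call $(H,a)$ *bad* if $\psi_H(a)>0$ and the piece of $\psi_H$ containing $a$ is not good. Summing over pieces and using (11), we obtain
$$\sum_{t,H}\alpha_t\,\mathbb E_{|Z|=t}\mathbb E_a[\Theta_Z\psi_H]\ge-\tau\sum_H\mathbb E_a\psi_H-\sum_{t,H}|\alpha_t|\,\mathbb E_{|Z|=t}\mathbb E_a\big[\Theta_Z\psi_H\mathbf 1[(H,a)\text{ bad}]\big].$$

Replace the three displayed factors $\psi_H$ by $\varphi_H$. By (8) and (9), the error is at most $(2\|\alpha\|q^W+1)W\delta'(2\kappa)^W$ times the conditional mean of $u$ under $\nu''$. We choose $\delta'$ so that this factor is at most $\tau/(\Delta+2)^2$. Multiplying by $v(\pi)$ and averaging over contexts gives
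$$\sum_t\alpha_t\nu_t(uv)\ge-\tau\nu'(uv)-\frac{\tau\,\nu''(uv)}{(\Delta+2)^2}-\sum_t|\alpha_t|\,\mathbb E_{\nu_t}\big[uv\,\mathbf 1[(H^*,a)\text{ bad}]\big].\tag{12}$$

### 6.3. The contribution of bad pieces

Fix $t$. If $\nu_t(uv)<2^{-(1-\varepsilon)m}$, the corresponding expectation in (12) is below the same bound. Otherwise, the distribution $\mu$ proportional to $uv\,\nu_t$ satisfies (2). It then suffices to prove
$$\Pr_\mu[(H^*,a)\text{ bad}]\le5\eta.\tag{13}$$
Note that $g>0$ almost surely under $\mu$. We exclude four events.

**(i) The event $I(L_J)\not\subseteq Z$ has probability at most $2\eta$.**

Fix the labels outside $B_P$ and the lists outside $P\cup Y$. By Lemma 2, the event $\mathcal A=\{g>0,\ I(L_J)\not\subseteq Z\}$ has background probability at most $2^W/\kappa$ over $L_Y$.

For $\pi'\in\mathcal B^Y$, consider the probability of $\mathcal A$ when the blocks of $\pi'$ are planted. Its average over $\pi'$ is
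$$\mathbb E\Big[\mathbf 1_{\mathcal A}\prod_{j\in Y}\frac{|L_j|}D\Big]\le2^W\kappa^{-1/2},$$
by Cauchy–Schwarz and $\mathbb E|L_j|^2\le2D^2$. Since $\kappa$ is large, the tuples for which this probability exceeds $2^{-KM}$ form a rare forecast $\Phi(Y)$. Lemma 5 bounds the probability of $\pi_Y\in\Phi(Y)$ by $\eta$. Lemma 4 bounds the probability of $\mathcal A\cap\{\pi_Y\notin\Phi(Y)\}$ by $\eta$.

**(ii) The event $I(L_J)\subseteq Z$, $X\not\subseteq B_Z$ has probability at most $\eta$.**

Call $\pi'\in\mathcal B^Y$ *feasible* if its blocks are disjoint and avoid $B_{Z\cup P}$. Let $\Phi(Y)$ contain the feasible $\pi'$ for which some $I\subseteq Z$ gives $X\not\subseteq B_Z$ when $E$ is formed from $\pi_Z$ and $\pi'$. This is a forecast, since $G$ involves only lists outside $P\cup Y$. With the labels fixed, the definition of a heavy set does not involve $E$.

Fix $I$, one of the at most $M$ city positions in $\pi'$, and the cities in all other positions. Suppose that the city $x$ in the chosen position belongs to $X$, through a minimal heavy set $T$. There are at most $W(W+2)^M$ possibilities for $T\setminus\{x\}$ and the triple for which $T$ is heavy, because neither involves $x$.

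In each case $T\setminus\{x\}$ is not heavy. By Markov's inequality, at most a fraction $1/\kappa$ of the cities in the layer of $x$ complete it to a heavy set. Hence $\operatorname{dens}\Phi(Y)\le2^WMW(W+2)^M/\kappa$. The forecast is rare, and Lemma 5 applies.

Outside (i) and (ii), we have $H^*\subseteq Z$.

**(iii) The event that some $H\subseteq Z$ has $\psi_H(a)>0$ and $|S_H(a)\setminus B_Z|>\Delta$ has probability at most $\eta$.**

The functions $\psi_H$ are determined by $\mathcal C$. Under $\nu_t$, given $\mathcal C$, the labels on $B_Y$ have density at most $q^W$ with respect to the uniform distribution. By Lemma 2, the conditional probability of the event is at most
$$2^Wq^W2^M\lambda^{-\Delta}\le2^{-KM}.$$
Lemma 4 applies.

**(iv) The event that some $H\subseteq Z$ has $(H,a)$ bad and $|S_H(a)\setminus B_Z|\le\Delta$ has probability at most $\eta$.**

Let $\Phi(Y)$ contain the feasible $\pi'$ for which this event holds with $\pi'$ in place of $\pi_Y$. By (10), and because $\psi_H$ averages over the lists of $J$, this is a forecast. We show that it is thin.

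Fix the union of $\pi'$, and hence $E$. By (10), for each $H\subseteq Z$ the set $S=S_H(a)$ and the piece containing $a$ are now fixed. Suppose that $\pi'\in\Phi(Y)$. The relevant piece has more than one cell, so it has an active vector. Choose $W$ active vectors, allowing repetitions, whose reductions modulo $2$ span those of all active vectors. Record:

- the set $H$, with at most $2^W$ possibilities;
- the chosen vectors $\chi$ modulo $2$, with at most $2^{W^2}$ possibilities;
- the corresponding vectors $b_\chi$ modulo $2$, with at most $2^\Delta$ possibilities by Lemma 3;
- the slots of the cities in $S\setminus B_Z$, with at most $W^\Delta$ possibilities.

This record determines the cells, and also the cell to which each city of $E\setminus B_Z$ is assigned.

Each cell has at most $\ell_0=\lfloor(1-\gamma)W\rfloor$ slots. For large $W$, we have $\ell/2\le\ell_0\le\ell$ and $\binom\ell{\ell_0}\ge2^{(1-\sigma)\ell}$, by the choice of $\gamma$. In each layer, the number of assignments compatible with a record is at most the product of the factorials of the cell sizes within $Y$. This product is at most $\ell_0!\,(\ell-\ell_0)!$.

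The fraction of tuples with the given union that lie in $\Phi(Y)$ is therefore at most
$$2^{W+W^2}(2W)^\Delta\binom\ell{\ell_0}^{-\Delta}\le\big(4W\,2^{-(1-\sigma)\ell}\big)^\Delta\le2^{-(1-2\sigma)\ell\Delta}.$$
The forecast is thin, and Lemma 5 applies.

These four bounds prove (13). Together with (12), this proves Proposition 4. □

### 6.4. Proof of Theorem 3

Let $r=\operatorname{rk}_+(C-\beta)$. After scaling the factors, we can write
$$C(\omega,\pi)-\beta=\sum_{i=1}^rs_i\,u_i(\omega)v_i(\pi),$$
where $u_i$ and $v_i$ take values in $[0,1]$ and $0\le s_i\le(\Delta+2)^2N$. Extend both sides by zero to instances that are not admissible.

By (1) and Proposition 3, the extended function has mean exactly $c_0(t-\beta)$ under $\nu_t$. Its mean is at most $c_0W$ under $\nu'$ and at most $2c_0W(\Delta+2)^2$ under $\nu''$. Apply Proposition 4 to each term and sum. Since $\sum_t\alpha_t(t-\beta)=-1$,
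$$-c_0\ge-5\eta w\|\alpha\|c_0-3\tau Wc_0-r\,\|\alpha\|(\Delta+2)^2N\,2^{-(1-\varepsilon)m}.$$
Each of the first two terms on the right equals $-c_0/4$. As $c_0=\Omega(1)$, we conclude that
$$r=\Omega\big(2^{(1-\varepsilon)m}/N\big),$$
which is at least $2^{(1-2\varepsilon)m}$ for large $N$. □

## 7. Conclusions

We have determined the exponential growth rate of the smallest linear formulations of the TDTSP and of the asymmetric TDP. No choice of facets, auxiliary variables or state spaces improves on the base 2 of dynamic programming. For the TDTSP with general nonnegative costs, the same base is needed for any constant integrality gap.

The results are asymptotic, and we have not estimated the $o(n)$ term. They concern formulations fixed before the costs are known, so they do not bound the number of cuts that a Branch and Cut algorithm needs on a given instance.

The reduction to the TDP uses directed arcs to space the hubs evenly, and position-dependent weights to put them in order. It therefore does not cover the symmetric TDP or the classical TSP. Determining the base for those two polytopes is a natural next question.
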